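# On the Memory Needed for Efficient On-Line HMM Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the memory that an on-line estimator needs to be nearly efficient for an $N$-state Markov chain in white Gaussian noise of known variance. The estimator may be any time-varying recursion on $b$ bits. Fix a model with a positive invertible transition matrix and distinct level differences, and let $\epsilon\to0$ with $n\epsilon\to\infty$. The least memory that keeps all but a fraction $\epsilon$ of the Fisher information in $n$ samples, at that model, is asymptotic to
$$\tfrac p2\log_2 n+\tfrac D2\log_2(1/\epsilon).$$
Here $(p,D)=(N,\,N^2+N-1)$ when the levels are unknown, and $(p,D)=(N^2,\,N^3)$ when the transition probabilities are unknown too. The scheme attaining this value is tuned to the model. The lower bound extends to biased estimators.

A second result concerns two explicit families of models, with sample sizes between a power of $N$ and an exponential in $N$. With $p$ unknowns, $P$ forward passes and $b\ge Cp\log n$ bits, the minimax risk is multiplied by $1+Np/(Pb)$, up to a factor of order $\log n$. For these families, even constant efficiency in one pass needs order $N^2$ bits for the levels and order $N^3$ bits for the transition probabilities.

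**Index Terms**—Fisher information, hidden Markov model, memory, recursive estimation.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $N,\ p,\ n$ | Numbers of states, unknown parameters and samples |
| $b,\ P$ | Bits of memory, number of passes |
| $A=(a_{ij}),\ g$ | Transition matrix, state levels |
| $y_k^l,\ \mathcal Y_k$ | $(y_k,\dots,y_l)$, the $\sigma$-field of $y_1^k$ |
| $\phi_i$ | Gaussian density with mean $g_i$ and variance one |
| $I_n,\ J_n$ | Fisher information of the data, and of the final memory |
| $\mathrm H,\ \mathrm I(\cdot\,;\cdot)$ | Entropy, mutual information |
| $\operatorname{osc}v$ | Largest distance between two of $v(1),\dots,v(N)$ |
| $\log,\ {}'$ | Base-two logarithm, transpose |

## I. INTRODUCTION

A hidden Markov model (HMM) is fitted on line when the record is too long to store. The standard schemes nevertheless carry a large state. The recursive prediction error (RPE) scheme [2] and recursive maximum likelihood [3] propagate the filter and its derivative in every parameter. Forward-only expectation-maximization [4], [5] propagates an array of the same size. The storage is of order $Np$, which is $N^2$ for the levels and $N^3$ for the whole model. It can be traded for repeated passes [6].

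Ford and Moore [1] sought the accuracy of the RPE scheme at a cost of order $N$. Their diagonal extended least squares (ELS) schemes keep only the level estimates, one gain per state, and the filter. From a study of convergence rates they concluded that their algorithms lose nothing asymptotically. This raises a question about all algorithms: can the array of derivatives be discarded without losing statistical accuracy?

The contribution of this paper is a negative answer in two senses.

1. For every model with positive invertible $A$ and distinct level differences, Theorem 1 gives the memory needed for a vanishing loss of Fisher information at that model, with exact leading constants. For unknown levels, every coordinate of the score, the filter and the filter derivative must be paid for. For the whole model, exactly $N-1$ coordinates can be saved.
2. For two explicit families, Theorem 2 gives the minimax risk as a function of memory and passes, up to a logarithm. At a sample size polynomial in $N$, every one-pass level estimator that stores order $N$ words of $O(\log n)$ bits loses a factor of at least order $N/\log N$.

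The closest earlier results concern independent data. Hayashi and Tan [7] show that $\frac p2\log n$ bits describe an approximately sufficient statistic computed off line. Braverman, Garg and Woodruff [8], and recently Wu, Wang and Deng [9], bound the working memory needed to accumulate a mean. Those costs are nearly linear in $p$. Superlinear bounds are known for finding a hidden parity or direction [10], [11]. Parities can be embedded in HMM's [12], so [10] gives an obstacle to global search. Our bounds are local, and persist when the parameter is already known accurately. Feng and Meng [13] study memory for prediction and generation with a known HMM. We know of no earlier lower bound of order $Np$ for efficient HMM estimation.

Several tools are borrowed. Lie algebras were used to study the dimension of filters in [14] and discrete-time accessibility in [15]. Summing information over time scales is in the spirit of [8], and conditional scores of a memory state are used in [9]. Section IV builds on the hidden-coordinate argument of [16], the bounds for quantized scores in [17], and the rectangle property of communication protocols.

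Section II sets up the model and an information state for an arbitrary scheme. Sections III and IV prove the two theorems. Section V discusses implementations, and Section VI concludes.

## II. PROBLEM FORMULATION

### A. Signal Model and On-Line Schemes

Let $X_k\in\{1,\dots,N\}$, $N\ge2$, be a Markov chain with known initial law and $a_{ij}=\Pr(X_{k+1}=j\mid X_k=i)$. The observations are
$$y_k=g_{X_k}+w_k,$$
where the $w_k$ are i.i.d. standard Gaussian and independent of the chain. We consider two problems.

- *Level problem:* $\theta=g$ and $A$ is known. Put $p=N$ and $D=N^2+N-1$.
- *Full problem:* $\theta$ consists of $g$ and the off-diagonal entries of $A$. Put $p=N^2$ and $D=N^3$.

In Sections II and III we assume the following, which holds for almost every model.

**(G)** $a:=\min a_{ij}>0$, $A$ is invertible, and the $N(N-1)$ differences $g_i-g_j$, $i\ne j$, are distinct.

In these two sections, constants $c,C>0$ depend only on the model.

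A *$b$-bit scheme* is a recursion
$$Z_k=\Psi_k(Z_{k-1},y_k)\in\{0,1\}^b \tag{2.1}$$
with $Z_0$ fixed. Its estimate is a function of $Z_n$. The maps are arbitrary measurable functions and may depend on $n$. Time, read-only tables and computation within a step are free. Our lower bounds also cover randomized schemes, since they bound averages and so the best seed can be fixed.

Let $S$ be the score of $y_1^n$, with covariance $I_n$. The score of $Z_n$ is $E[S\mid Z_n]$, with covariance $J_n$. When $J_n$ is invertible, the best locally unbiased estimator based on $Z_n$ has covariance $J_n^{-1}$. The *loss* of the scheme at $\theta$ is
$$\mathcal L(\theta)=1-p^{-1}\operatorname{tr}(I_n^{-1}J_n). \tag{2.2}$$

### B. Information State Model

For $l\le k$, let $\alpha(j)$ be the joint likelihood of $(Z_l,y_{l+1}^k)$ and $X_{k+1}=j$. Define the *information state* $x_{k|l}=(\pi,v)$ by
$$\pi(j)=\alpha(j)\Big/\sum_i\alpha(i),\qquad v(j)=\nabla_\theta\ln\alpha(j).$$
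At $k=0$ take $v=0$. The score of $(Z_l,y_{l+1}^k)$ is $s_{k|l}=\sum_j\pi(j)v(j)$, and $\nabla\pi(j)=\pi(j)(v(j)-s_{k|l})$. Thus $x_{k|l}$ encodes a score, a filter and a filter derivative. For $k\ge1$, all entries of $\pi$ are at least $a$. We write $\hat x_k=(\hat\pi_k,\hat v_k)=x_{k|k}$, which is a function of $Z_k$.

With $l$ fixed, a new observation $y$ updates the state by
$$\pi^+(j)=\frac{\sum_i\pi(i)\phi_i(y)a_{ij}}{\sum_i\pi(i)\phi_i(y)},\qquad
v^+(j)=\frac{\sum_i\pi(i)\phi_i(y)a_{ij}\,[v(i)+\nabla\ln(\phi_i(y)a_{ij})]}{\sum_i\pi(i)\phi_i(y)a_{ij}}. \tag{2.3}$$
The complete-data score $S_k^c=\sum_{t\le k}\nabla\ln(\phi_{X_t}(y_t)a_{X_tX_{t+1}})$ is a martingale with sub-Gaussian increments, and
$$v_{k|l}(X_{k+1})=E[S^c_k\mid Z_l,y_{l+1}^k,X_{k+1}]. \tag{2.4}$$

Next put $T_l=E[S\mid Z_l,y_{l+1}^n]$. The conditioning $\sigma$-fields decrease with $l$, so the increments of $T_l$ are orthogonal and
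$$\operatorname{tr}(I_n-J_n)=\sum_{k=1}^nE|T_k-T_{k-1}|^2. \tag{2.5}$$
For $l\le k<n$, let $h(i)$ be the density of $y_{k+2}^n$ given $X_{k+1}=i$, and let $u(i)=\nabla\ln h(i)$. With $y=y_{k+1}$, the forward–backward factorization gives $T_l=\Lambda_k(x_{k|l})$, where
$$\Lambda_k(x)=\sum_i\rho_i(y)\,[v(i)+u(i)+(y-g_i)\nabla g_i],\qquad
\rho_i(y)=\frac{\pi(i)h(i)\phi_i(y)}{\sum_j\pi(j)h(j)\phi_j(y)}. \tag{2.6}$$
Note that $h(i)/h(j)\in[a,1/a]$.

**Lemma 1:** For every scheme and $1\le l\le k$,
$$\|\operatorname{osc}v_{k|l}\|_{L^2}\le C\bigl(1+\sqrt n\,(1-a)^{k-l}\bigr),\qquad \|\operatorname{osc}u\|_{L^2}\le C.$$
For $n\ge3$ the eigenvalues of $I_n$ lie in $[cn,Cn]$, locally uniformly in $\theta$.

*Proof:* For every $j$, the weights defining $v^+(j)$ dominate $a$ times one common probability vector. Hence
$$\operatorname{osc}v^+\le(1-a)\operatorname{osc}v+C(1+|y|). \tag{2.7}$$
By (2.4) and $\hat\pi_l\ge a$, we have $E(\operatorname{osc}\hat v_l)^2\le Cn$. This gives the first bound. The backward recursion for $u$ starts at zero and satisfies the same inequality, which gives the second.

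The complete data bound $I_n$ from above. For the lower bound, let a dot denote differentiation in a unit direction, and let $\pi_k$ be the exact predictor. For $k\ge1$, the next martingale increment of the score is
$$\sum_i[\dot\pi_k(i)+\pi_k(i)\dot g_i(y-g_i)]\phi_i(y)\Big/\sum_i\pi_k(i)\phi_i(y).$$
The functions $\phi_i$ and $y\phi_i$ are linearly independent, so its variance is at least $c(E|\dot\pi_k|^2+|\dot g|^2)$.

Also $\pi_{k+1}=A'\omega$, where $\omega(i)\propto\pi_k(i)\phi_i(y)$. Linear independence gives $E|\dot A'\omega|^2\ge c|\dot A|^2$. Differentiating $\pi_{k+1}=A'\omega$ therefore yields
$$|\dot A|^2\le C\bigl(E|\dot\pi_{k+1}|^2+E|\dot\pi_k|^2+|\dot g|^2\bigr).$$
Any two consecutive such increments thus have total variance at least $c$. ∎

The next lemma shows that a single future observation tests the whole information state.

**Lemma 2:** Let $x=(\pi,v)$ and $\tilde x=(\tilde\pi,\tilde v)$ be $\mathcal Y_k$-measurable, with $\pi,\tilde\pi\ge a$. Let $d^2$ be the conditional mean of $|\Lambda_k(x)-\Lambda_k(\tilde x)|^2$ given all observations except $y_{k+1}$. Put $\Omega=1+\operatorname{osc}v+\operatorname{osc}u$. Then
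$$|x-\tilde x|\le C\Omega d,\qquad |\Lambda_k(x)-\Lambda_k(\tilde x)|\le C(\Omega+|y_{k+1}|)\,|x-\tilde x|.$$

*Proof:* The conditional density of $y=y_{k+1}$ is a mixture of the $\phi_i$, so it is bounded below on $[0,1]$. In the formula for $\rho_i$, scale $h$ to have entries in $[a,1]$. The denominators of $\rho_i$ and $\tilde\rho_i$ are then bounded above and below on $[0,1]$.

The $g_i$ coordinate of $\Lambda_k(x)-\Lambda_k(\tilde x)$ is $y(\rho_i-\tilde\rho_i)$ plus a linear combination of the $\rho_j,\tilde\rho_j$ whose coefficients do not involve $y$. Multiplying by both denominators puts these two parts in $y\mathcal H$ and $\mathcal H$, where $\mathcal H=\operatorname{span}\{\phi_i\phi_j\}$. These fixed finite-dimensional spaces meet only in zero. Hence $\|\rho_i-\tilde\rho_i\|_{L^2[0,1]}\le Cd$. Since $\pi(i)\propto\rho_i/(h(i)\phi_i)$, we obtain $|\pi-\tilde\pi|\le Cd$.

Now write
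$$\Lambda_k(x)-\Lambda_k(\tilde x)=\sum_i(\rho_i-\tilde\rho_i)[v(i)+u(i)+(y-g_i)\nabla g_i]+\sum_i\tilde\rho_i\,[v(i)-\tilde v(i)].$$
The numbers $\rho_i-\tilde\rho_i$ sum to zero and are bounded by $C|\pi-\tilde\pi|$ for all $y$. The first sum is therefore at most $C(\Omega+|y|)|\pi-\tilde\pi|$ in norm. The second is at most $|v-\tilde v|$, and by linear independence its $L^2[0,1]$ norm is at least $c|v-\tilde v|$. Both claims follow. ∎

## III. THE MEMORY REQUIREMENT OF A GENERIC MODEL

Define
$$\bar b(n,\epsilon)=\frac p2\log n+\frac D2\log\frac1\epsilon .$$

**Theorem 1:** Fix a model satisfying (G), in either problem. Let $n\to\infty$ and $\epsilon=\epsilon_n\to0$.

(a) Any schemes with $\mathcal L(\theta)\le\epsilon$ have $b\ge(1-o(1))\,\bar b(n,\epsilon)$.

(b) If also $n\epsilon\to\infty$, then for large $n$ there is a scheme, designed for this $\theta$, with $\mathcal L(\theta)\le\epsilon$ and $b\le\bar b(n,\epsilon)+O(\log\log n)$.

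### A. Dimension of the Information State

One direction in the full problem is exceptional. Consider directions satisfying
$$\dot g_i=\lambda,\qquad \dot a_{ij}/a_{ij}=\lambda g_i+\mu+\chi_j-\chi_i \tag{3.1}$$
for some scalars $\lambda,\mu$ and some vector $\chi$. The rows of $\dot A$ sum to zero, so $\lambda g+\mu\mathbf 1+A\chi-\chi=0$. Given $\lambda$, this Poisson equation determines $\mu$, and determines $\chi$ up to a constant. These directions therefore form a line. Let $e^*$ be its element with $\lambda=1$.

In the level problem $\dot A=0$. Then (3.1) forces $\chi$ to be constant and $\lambda=0$, so only the zero direction qualifies.

Let $\Phi(x;y_1^m)$ be the result of $m$ steps of (2.3).

**Lemma 3:** There is an $m$ such that, for every $x$ with $\pi>0$, the map $y_1^m\mapsto\Phi(x;y_1^m)$ has rank at least $D$ almost everywhere.

*Proof:* Let $\mathcal E$ be the span of symbols $\tau_1,\dots,\tau_p$ with all products $\tau_r\tau_s=0$, and work over the algebra $\mathbb R\oplus\mathcal E$. The *jet* of a function $\psi(\theta)$ is $\psi+\sum_r\tau_r\partial_r\psi$. A state $x$ is the jet $\boldsymbol\alpha$ of $\alpha$, modulo positive real multiples.

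Put $G=\operatorname{diag}(g)$ and $V=A'e^{-G^2/2}$, with jets $\mathbf G$ and $\mathbf V$. Then (2.3) is multiplication by the invertible matrix $M(y)=\mathbf Ve^{y\mathbf G}$.

*Step 1: a Lie algebra.* Put $\Gamma_t=M(y_t)\cdots M(y_1)$, with $\Gamma_0=\mathrm{Id}$. Since $\partial\Gamma_m/\partial y_{t+1}=\Gamma_m\Gamma_t^{-1}\mathbf G\Gamma_t$, the rank in question is
$$\dim(\mathfrak w\boldsymbol\alpha+\mathbb R\boldsymbol\alpha)-1,\qquad \mathfrak w=\operatorname{span}_{\mathbb R}\{\Gamma_t^{-1}\mathbf G\Gamma_t:0\le t<m\}. \tag{3.2}$$
Let $\mathfrak l$ be the sum of the spaces $\mathfrak w$ over all finite observation words. Choose a word maximizing $\dim\mathfrak w$, and let $m$ be its length. Appending another word cannot enlarge $\mathfrak w$, so $\Gamma_m^{-1}\mathfrak l\,\Gamma_m\subseteq\mathfrak w\subseteq\mathfrak l$. Thus $\mathfrak w=\mathfrak l$. By analyticity, it suffices to bound the rank at this word.

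We have $M(y)^{-1}\mathfrak lM(y)\subseteq\mathfrak l$, with equality by dimension. So $\mathfrak l$ is invariant under conjugation by the group generated by the $M(y)$. That group contains $\mathbf V$ and every $\Gamma_t^{-1}e^{y\mathbf G}\Gamma_t$. Differentiating in $y$ shows that $\mathfrak l$ is a Lie algebra.

*Step 2: its real part.* The real parts of the elements of $\mathfrak l$ form a Lie algebra $\mathfrak l_0$ that contains $G$ and is normalized by $V$. For the matrix units, $[G,E_{ij}]=(g_i-g_j)E_{ij}$. By (G), $\mathfrak l_0$ is therefore spanned by some diagonal matrices and some of the $E_{ij}$.

Suppose $E_{ij}\notin\mathfrak l_0$ for some $i\ne j$. The coordinate subspace indexed by $\{j\}\cup\{r:E_{rj}\in\mathfrak l_0\}$ is then proper. It is $\mathfrak l_0$-invariant, because $[E_{tr},E_{rj}]=E_{tj}$ for $t\neq j$. Its image under $V$ is also proper and $\mathfrak l_0$-invariant. Being $G$-invariant, the image is a coordinate subspace. But it contains column $j$ of $V$, all of whose entries are positive. This is a contradiction, so $\mathfrak l_0\supseteq\mathfrak{sl}_N$.

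*Step 3: its derivative part.* Let $\mathfrak s$ consist of the traceless elements of $\mathfrak l$. It contains all commutators, so its real parts fill $\mathfrak{sl}_N$. Its elements with zero real part form an $\mathfrak{sl}_N$-submodule of $\mathfrak{sl}_N\otimes\mathcal E$. The adjoint representation is absolutely irreducible, so this submodule is $\mathfrak{sl}_N\otimes\mathcal U$ for a subspace $\mathcal U\subseteq\mathcal E$.

Let $e\in\mathbb R^p$ be such that the substitution $\tau_r\mapsto e_r\tau$, with $\tau^2=0$, annihilates $\mathcal U$. Dots now denote derivatives along $e$. The substitution maps $\mathfrak s$ onto a graph $\{Y+\tau\,\partial(Y):Y\in\mathfrak{sl}_N\}$, and closure under brackets makes $\partial$ a derivation. Derivations of $\mathfrak{sl}_N$ are inner, so $\partial(Y)=[\Delta,Y]$ for some matrix $\Delta$.

Conjugation by $\mathrm{Id}-\tau\Delta$ carries the graph to $\mathfrak{sl}_N$. It carries the images of $\mathbf G$ and $\mathbf V$ to
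$$G+\tau(\dot G-[\Delta,G]),\qquad V+\tau(\dot V-[\Delta,V]).$$
These must preserve $\mathfrak{sl}_N$, the first by brackets and the second by conjugation. Only scalars commute with $\mathfrak{sl}_N$, so
$$\dot G-[\Delta,G]=\lambda\,\mathrm{Id},\qquad \dot V-[\Delta,V]=\mu V.$$
The first equation gives $\Delta=\operatorname{diag}(\chi)$ and $\dot g_i=\lambda$. Since $V_{ji}=a_{ij}e^{-g_i^2/2}$, the second gives the rest of (3.1).

Hence $\mathcal U=\mathcal E$ in the level problem. In the full problem, either $\mathcal U=\mathcal E$ or $\mathcal U$ is the hyperplane annihilated by $e^*$.

*Step 4: counting.* The algebra $\mathfrak{sl}_N$ maps any nonzero real vector onto $\mathbb R^N$. So $\mathfrak l\boldsymbol\alpha$ contains $\mathbb R^N\otimes\mathcal U$, and its real parts fill $\mathbb R^N$. If $\mathcal U=\mathcal E$, then (3.2) equals $N(p+1)-1\ge D$.

In the remaining case, substitute along $e^*$. The kernel on vectors is $\mathbb R^N\otimes\mathcal U$, of dimension $N(p-1)$. After the conjugation, the image of $\mathfrak l+\mathbb R\,\mathrm{Id}$ contains all real matrices and $G+\tau\,\mathrm{Id}$, hence also $\tau\,\mathrm{Id}$. The image of $\mathfrak l\boldsymbol\alpha+\mathbb R\boldsymbol\alpha$ thus has dimension at least $N+1$. So (3.2) is at least $Np=N^3$. ∎

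**Lemma 4:** Fix $\eta>0$ and $K_0<\infty$. To each $x$ with $\pi\ge a$ and $\operatorname{osc}v\le K_0$ one can measurably assign a set $\mathcal G_x\subset\mathbb R^m$, of probability at least $1-\eta$ from every initial hidden state, such that
$$\operatorname{Leb}\{y\in\mathcal G_x:|\Phi(x;y)-z|\le r\}\le C_{\eta,K_0}\,r^D\quad\text{for all } z \text{ and } r>0.$$

*Proof:* Recursion (2.3) commutes with adding a common vector to all $v(j)$. We may therefore take $v(1)=0$, so that $x$ ranges over a compact set.

For a given $x_0$, Lemma 3 supplies a compact set $\mathcal G$ of the required probability on which the rank is at least $D$. Near each point of $\mathcal G$, some $D$ coordinates of $\Phi$ and $m-D$ coordinates of $y$ form a chart. Its Jacobian is bounded away from zero, uniformly for $x$ near $x_0$. A finite cover of $\mathcal G$ gives the bound near $x_0$. A finite cover of the range of $x$ completes the proof. ∎

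### B. Proof of Theorem 1(a)

We use the following form of Fano's inequality. Let $Y$ be a block of observations following time $t$. Suppose an event determined by $(y_1^t,Y,Z_k)$ has probability at least $1-\eta$. Suppose it has probability at most $\delta$ when $Y$ is redrawn from its conditional law given $\mathcal Y_t$, independently of $Z_k$. Data processing for relative entropy then gives
$$\mathrm I(Z_k;Y\mid\mathcal Y_t)\ge(1-\eta)\log(1/\delta)-1. \tag{3.3}$$

*1) A good time:* By Lemma 1, the sum (2.5) is at most $Cn\epsilon$. There is then a $k\in[n/2,n)$ such that
$$E|T_k-T_l|^2\le C'\epsilon(k-l)\quad\text{for all }l<k.$$
Otherwise, working downward from $n-1$, we could cover $[n/2,n)$ by disjoint intervals on which the average term of (2.5) exceeds $C'\epsilon$. This is impossible for large $C'$.

Put $L_0=\lceil a^{-1}\ln n\rceil+m$. Lemmas 1 and 2 and the Cauchy–Schwarz inequality give
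$$E|\hat x_k-x_{k|l}|\le C\sqrt{\epsilon(k-l)},\qquad 1\le l\le k-L_0. \tag{3.4}$$

*2) The last $m$ samples:* Fix a small $\eta>0$, and take $t=k-m$ and $l=k-L_0$. With probability at least $1-3\eta$,
$$\operatorname{osc}v_{t|l}\le C/\eta,\qquad y_{t+1}^k\in\mathcal G_{x_{t|l}},\qquad |\hat x_k-\Phi(x_{t|l};y_{t+1}^k)|\le C\sqrt{\epsilon L_0}/\eta.$$
The conditional density of $y_{t+1}^k$ is at most one. By Lemma 4, this event has probability at most $C_\eta(\epsilon L_0)^{D/2}$ after redrawing. Hence
$$\mathrm H(Z_k\mid\mathcal Y_{k-L_0})\ge \mathrm H(Z_k\mid\mathcal Y_t)\ge(1-3\eta)\frac D2\log\frac1{\epsilon L_0}-C_\eta. \tag{3.5}$$

*3) Earlier blocks:* Let $\sigma(y_{t+1}^{t'})$ be the score of that block alone under the stationary model. By the central limit theorem of Bickel, Ritov and Rydén [18, Lemma 1], $L^{-1/2}\sigma(y_1^L)$ converges under stationarity to a centered Gaussian law with covariance $\lim L^{-1}E\sigma\sigma'$. This covariance is positive definite, because the lower bound in Lemma 1 did not use the initial law.

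Apply (2.6) with horizon $t'$, once to $x_{t|l}$ and once to the stationary initial state. This gives
$$\|s_{t'|l}-s_{t|l}-\sigma(y_{t+1}^{t'})\|_{L^2}\le C\qquad\text{when }t-l\ge L_0. \tag{3.6}$$

Fix an integer $K\ge2$ and put $L_j=K^jL_0$. Let $j_*$ be the largest $j$ with $2L_j<k$. For $1\le j\le j_*$, take $l=k-2L_j$, $t=k-L_j$ and $t'=k-L_{j-1}$. Combine (3.4), Lemma 1, and (3.6) on the blocks $(t,t']$ and $(t',k]$. The score of the latter block has $L^2$ norm at most $C\sqrt{L_{j-1}}$. Once $\epsilon K\le1$, we obtain
$$E\,|\hat v_k(1)-s_{t|l}-\sigma(y_{t+1}^{t'})|\le C\sqrt{L_{j-1}}.$$
Thus $Z_k$ and $y_1^t$ locate $\sigma(y_{t+1}^{t'})$ in a ball of radius $C\sqrt{L_{j-1}}/\eta$, with probability at least $1-\eta$.

The conditional law of this block is at most $1/a$ times its stationary law. Its length $(K-1)L_{j-1}$ tends to infinity, uniformly in $j$. Convergence to a nondegenerate Gaussian law is uniform over balls. For large $n$, the redrawn probability is therefore at most $C_\eta K^{-p/2}$, and (3.3) gives
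$$\mathrm H(Z_k\mid\mathcal Y_{k-L_j})-\mathrm H(Z_k\mid\mathcal Y_{k-L_{j-1}})\ge(1-\eta)\frac p2\log K-C_\eta. \tag{3.7}$$

Add (3.5) to the inequalities (3.7). The left sides total at most $b$. Also $j_*\sim\log n/\log K$ and $\log L_0=o(\log n)$. Letting $n\to\infty$, then $K\to\infty$, then $\eta\to0$ proves (a). ∎

### C. Proof of Theorem 1(b)

In the level problem put $p_0=p$. In the full problem put $p_0=p-1$, and choose linear coordinates whose last direction is $e^*$. This does not change the loss. We first retain only the first $p_0$ components of all scores. Inequality (2.7) and the second inequality of Lemma 2 hold for these components, with the same proofs.

Let $\delta=\sqrt\epsilon/\ln^2n$. Define the maps $\Psi_k$ successively. Once the earlier maps are fixed, $x_{k|k-1}=(\pi,v)$ is a known function of $(Z_{k-1},y_k)$. If $|y_k|>\ln n$ or $|v(1)|>\sqrt n\ln n$, enter an absorbing overflow state. Otherwise let $Z_k$ name the cell, in a grid of mesh $\delta$, that contains
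$$\bigl(\pi(1),\dots,\pi(N-1),\ v(1),\ v(2)-v(1),\dots,v(N)-v(1)\bigr).$$

We have $\hat\pi_k=E[\pi\mid Z_k]$ and $\hat v_k(j)=E[v(j)\mid Z_k,X_{k+1}=j]$. Without overflow these are averages over one cell, so $|\hat x_k-x_{k|k-1}|\le C\delta$. Induction with (2.7) then gives $\operatorname{osc}v\le C\ln n$. The number of cells needed is at most
$$(C\sqrt n\ln n/\delta)^{p_0}\,(C\ln n/\delta)^{(N-1)(p_0+1)}. \tag{3.8}$$

By (2.4) and Jensen's inequality, $v(X_{k+1})$ is sub-Gaussian on the scale $\sqrt n$. Since $\pi(1)\ge a$, overflow has probability at most $Cne^{-c\ln^2n}$. As $E|T_k|^4\le Cn^2$, it contributes $o(1)$ to (2.5).

Without overflow, Lemma 2 bounds each term of (2.5) with $k<n$ by $C\delta^2\ln^2n$. The same bound holds for $k=n$, since $T_n-T_{n-1}=s_{n|n}-s_{n|n-1}$. The retained components therefore lose at most $Cn\delta^2\ln^2n+o(1)$ in total.

In the full problem, (3.1) shows that the complete-data score along $e^*$ is
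$$\sum_{t\le n}(y_t+\mu)+\chi_{X_{n+1}}-\chi_{X_1}.$$
The last component of $S$ is thus $\sum_t(y_t+\mu)$ plus a bounded term. Accumulate this sum in one more register of range $\pm\sqrt n\ln n$, rounding each term to $\delta\mathbb Z$ independently and without bias. Overflow is again negligible, and the mean square error is at most $C(n\delta^2+1)$. Fix a seed for which this bound holds. Joining the two registers cannot increase the error in any component.

By Lemma 1, $\mathcal L(\theta)\le C(\delta^2\ln^2n+1/n)\le\epsilon$ for large $n$. Finally, $p+(N-1)(p_0+1)=D$ in both problems, so (3.8) and the extra register give the stated memory. ∎

### D. Biased Estimators

**Corollary 1:** Let $\mathcal O$ be a nonempty open set of parameters satisfying (G), and let $1/n\le\epsilon_n\to0$. Suppose that estimates produced by $b$-bit schemes satisfy
$$E_\theta\,(\hat\theta-\theta)'I_n(\theta)(\hat\theta-\theta)\le p(1+\epsilon_n)\qquad\text{for all }\theta\in\mathcal O.$$
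Then $b\ge(1-o(1))\,\bar b(n,\epsilon_n)$.

*Proof:* We use the van Trees argument [19]. Take a smooth prior $\nu$ with compact support in $\mathcal O$ and finite Fisher information. Integration by parts gives $E[(\hat\theta-\theta)'(T_n+\nabla\ln\nu)]=p$. The Cauchy–Schwarz inequality in the metric $I_n(\theta)$ and Lemma 1 yield
$$1\le(1+\epsilon_n)\Bigl(1-\int\mathcal L\,d\nu+C/n\Bigr).$$
So the set $\{\theta:\mathcal L(\theta)\le C'\epsilon_n\}$ has prior mass at least $1/2$. If the conclusion failed along a subsequence, some $\theta$ would lie in infinitely many of the corresponding sets. This contradicts Theorem 1(a). ∎

*Remark:* The $o(1)$ terms above are for a fixed model. They leave open whether order $N$ storage always gives a fixed fraction of full efficiency. We now show that it does not.

## IV. MEMORY AND RISK AT FINITE SAMPLE SIZES

In this section (G) is not assumed, constants are absolute, and information is measured in nats. A *$P$-pass scheme* applies recursions (2.1) to $y_1^n$ in forward order $P$ times, carrying its $b$ bits between passes. The maps may depend on the pass.

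### A. A Multiplexed Signal Model

The source below transmits in one of $q$ time slots, and announces the slot only at the end of a long frame.

Let $q$ be even, $\kappa=1-1/q$, and $Q^0_j=\kappa^j/(q(1-\kappa^q))$ for $0\le j<q$. Note that $Q_j^0\asymp1/q$. There are $N=5q-2$ states: $\mathsf a_i,\mathsf b_i,\mathsf m_i$ for $0\le i<q$, and $\mathsf c_r,\mathsf d_r$ for $1\le r<q$. The nominal levels are $0$ on $\mathsf a,\mathsf c$, then $q$ on $\mathsf b,\mathsf d$, and $2q$ on $\mathsf m$. The chain generates *packets*, each with a counter $r\in\mathbb Z_q$.

1. An *idle* packet ($r\ne0$) starts at $\mathsf c_r$, moves to $\mathsf d_r$, and ends. Each of the two states has self-transition probability $\kappa$.
2. An *active* packet ($r=0$) starts at $\mathsf a_0$. From $\mathsf a_i$ it moves to $\mathsf a_{i+1\bmod q}$ with probability $\kappa$, and to $\mathsf b_j$ with probability $Q_{ij}/q$. From $\mathsf b_j$ it counts down to $\mathsf b_0$. It then moves to $\mathsf b_{q-1}$ with probability $\kappa^q$, and otherwise ends.
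3. After a packet with counter $r$, a packet with counter $r+1$ begins with probability $1-q^{-7}$. Otherwise the chain runs through the *trailer* $\mathsf m_r,\dots,\mathsf m_0$, which ends the *frame*.
4. Each frame, including the first, begins with a uniformly distributed counter.

We define two families, both indexed by $\Theta=[-q^{-5},q^{-5}]^p$.

- *Level family:* $p=q$, the level of $\mathsf a_i$ is $\theta_i$, and $Q_{ij}=Q_j^0$.
- *Transition family:* $p=q^2/2$, the levels are nominal, $Q_{i,2j}=Q^0_{2j}+\theta_{ij}$ and $Q_{i,2j+1}=Q^0_{2j+1}-\theta_{ij}$.

Let $\mathcal R$ be the infimum of $\sup_\Theta E_\theta|\hat\theta-\theta|^2$ over $P$-pass $b$-bit schemes.

**Theorem 2:** In either family, for all sufficiently large even $q$ and $q^{14}\le n\le2^q$,
$$\mathcal R\ge c\,\frac{pq^2}{n}\Bigl(1+\frac{pq}{Pb+q}\Bigr). \tag{4.1}$$
If also $b\ge Cp\log n$, then
$$\mathcal R\le C\,\frac{pq^2}{n}\Bigl(1+\frac{pq\log n}{Pb}\Bigr). \tag{4.2}$$

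### B. Information Retained From One Frame

The *record* of a packet consists of its two run lengths $\ell_1,\ell_2$ and its observations. Let $\mathsf P_\theta$ be the law of an active record, and $\xi$ its score. At $\theta=0$ the run lengths are independent and geometric with mean $q$, because
$$Q_j^0\,\kappa^{qk}(1-\kappa^q)=\kappa^{j+qk}/q.$$
Thus $\mathsf P_0$ is also the law of an idle record. For $\theta\in\Theta$,
$$E|\xi|^4\le Cp^2,\qquad \ln Ee^{t'\xi}\le C|t|^2\ \ (|t|\le1/q),\qquad \mathrm{KL}(\mathsf P_\theta\|\mathsf P_0)\le C|\theta|^2. \tag{4.3}$$

To see this in the level family, condition on $\ell_1$. The record is then a Gaussian shift model whose information matrix is diagonal and bounded by $\lceil\ell_1/q\rceil$. Moreover $\Pr(\lceil\ell_1/q\rceil>j)\le e^{-j}$.

In the transition family, the score depends only on $(\ell_1-1,\ell_2-1)\bmod q$. Each value has probability of order $q^{-2}$. The score has one nonzero entry, of size at most $Cq$, and bounded diagonal covariance. These facts give the first two bounds. The third follows from $\mathrm{KL}\le\chi^2$.

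Frames are i.i.d. The number $R$ of packets in a frame is geometric with mean $q^7$. The last counter $r$ is uniform and independent of $R$. Divide the packets into $q$ classes according to their distance from the last packet, modulo $q$. The active packets are exactly class $r$. Let $W$ be the sum of their scores.

**Lemma 5:** Let $q\le B\le q^3$. Let $M$ be a function of $R$ and the packet records, taking at most $e^B$ values. Then, for every $\theta\in\Theta$,
$$E\bigl|E[W\mid M,R,r]\bigr|^2\le Cq^5B.$$

*Proof:* Condition on $R$ and put $h=\lceil R/q\rceil$. Let $\mathcal D_r$ denote the records of class $r$. Write $\mathbb P_r$ for the law when that class is active, and $\mathbb P_*$ for the law when every packet is idle.

Under $\mathbb P_r$, let $K_z$ be the relative entropy of the law of $\mathcal D_r$ given $M=z$ with respect to its unconditional law. The entropy variational inequality and (4.3) give
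$$t'E[W\mid M=z]\le K_z+Ch|t|^2,\qquad |t|\le1/q.$$
Optimizing over $t$ gives $|E[W\mid M=z]|^2\le C(hK_z+q^2K_z^2)$.

The mean of $K_M$ is $\mathrm I_r(\mathcal D_r;M)$. Also $K_z\le-\ln\mathbb P_r(M=z)$, so $\mathbb P_r(K_M>B+x)\le e^{-x}$ and $EK_M^2\le CB^2$.

Since $|\theta|\le q^{-4}$, Pinsker's inequality bounds the total variation distance between $\mathbb P_r$ and $\mathbb P_*$ by $\delta=C\sqrt h\,q^{-4}$. The channel from $\mathcal D_r$ to $M$ is the same under both laws. Changing the law therefore changes $\mathrm H(M\mid\mathcal D_r)$ by at most $B\delta$. By coupling and Fano's inequality, it changes $\mathrm H(M)$ by at most $B\delta+\ln2$. Hence
$$\mathrm I_r(\mathcal D_r;M)\le\mathrm I_*(\mathcal D_r;M)+2B\delta+\ln2.$$

The classes are independent under $\mathbb P_*$, so $\sum_r\mathrm I_*(\mathcal D_r;M)\le B$. Averaging over $r$ bounds the quantity of interest, given $R$, by
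$$Ch\bigl(B/q+1+B\sqrt h\,q^{-4}\bigr)+Cq^2B^2.$$
The lemma follows from $Eh\le Cq^6$, $Eh^{3/2}\le Cq^9$ and $q\le B\le q^3$. ∎

### C. Proof of the Lower Bound

Project the estimate onto $\Theta$, which cannot increase its error. A frame has mean length $(2+o(1))q^8$ and variance at most $Cq^{16}$. So $F=\lceil n/q^8\rceil$ frames contain the first $n$ samples, except with probability $Cq^8/n$. Run the scheme on these frames, ignoring samples after time $n$. The risk changes by at most $Cpq^{-2}/n$, which is negligible in (4.1).

Let $\Sigma$ list the packet counts, last counters and trailer observations of all $F$ frames. Its law does not depend on $\theta$. Let $M_f$ consist of the time at which the last packet of frame $f$ ends, capped at $n$, and the $P$ memory contents at that time. It takes at most $e^B$ values, where $B=Pb+q$.

The estimate is a function of $\Pi=(\Sigma,M_1,\dots,M_F)$. The score of $\Pi$ is $\sum_f U_f$, where $U_f=E[W_f\mid\Pi]$. We claim that its Fisher information $J$ satisfies
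$$\operatorname{tr}J\le CFq^6\min(p,B/q). \tag{4.4}$$
The bound with $p$ follows from $E|W_f|^2\le Cpq^6$. For the other bound we may assume $B\le pq\le q^3$.

Let $\gamma$ be any list of starting memory contents for the $P$ passes. There are at most $e^B$ lists. Run the passes in parallel from $\gamma$, obtaining messages $M_f^\gamma$, and put
$$U_f^\gamma=E[W_f\mid\Sigma,M_1^\gamma,\dots,M_f^\gamma].$$
The message $M_f^\gamma$ is a function of $M_{f-1}^\gamma$, the preceding trailer, and the packet records of frame $f$. So $U_f^\gamma$ depends only on frames $1,\dots,f$. Given the earlier frames, Lemma 5 bounds the conditional mean of $|U_f^\gamma|^2$ by $Cq^5B$.

The actual list $\gamma^*$ is a function of $\Pi$. Fix $\Sigma$ and an attainable value $z$ of the messages, and let $\gamma=\gamma^*(\Sigma,z)$. Induction on the passes shows that the actual messages equal $z$ if and only if $M_f^\gamma=z_f$ for every $f$. This is a product event over the frames. Consequently $U_f=U_f^{\gamma^*}$, and the frames are independent given $\Pi$. For $f\ne f'$ it follows that $E\langle U_f,U_{f'}\rangle=E\langle W_f,W_{f'}\rangle=0$. Thus
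$$\operatorname{tr}J=\sum_fE|U_f^{\gamma^*}|^2.$$

Put $Y_f^\gamma=\min(q^{-10}|U_f^\gamma|^2,1)$. Since $e^Y\le1+2Y$ on $[0,1]$, successive conditioning gives $E\exp\sum_fY_f^\gamma\le\exp(CFq^{-5}B)$. Summing over $\gamma$ and applying Jensen's inequality gives
$$E\max_\gamma\sum_fY_f^\gamma\le B+CFq^{-5}B.$$
Also $|U_f|^2\le q^{10}Y_f^{\gamma^*}+q^{-10}|U_f|^4$, and (4.3) gives $E|U_f|^4\le E|W_f|^4\le Cq^{16}$. Hence
$$\operatorname{tr}J\le q^{10}B+CFq^5B+CFq^6.$$
Since $F\ge q^6$ and $B\ge q$, this proves (4.4).

The van Trees inequality [19], with the product cosine-squared prior on $\Theta$, bounds the risk below by
$$\frac{p^2}{\sup_\Theta\operatorname{tr}J+\pi^2pq^{10}}.$$
As $pq^{10}\le Fq^6\le2n/q^2$, inequality (4.1) follows. ∎

### D. Proof of the Upper Bound

Except with probability $2ne^{-q^2/18}$, all $|w_k|\le q/3$. Thresholding then reveals every run boundary, and the length of each trailer reveals $r$. The first $F_0=\lfloor n/(4q^8)\rfloor$ frames end by time $n$, except with probability $Cq^8/n$. We project the output onto $\Theta$, so both exceptions are negligible in (4.2).

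An active record gives an unbiased estimate $\zeta$ of $\theta$ whose coordinates have bounded second moments. In the level family, $\zeta_i$ is the sum of the first-run observations at positions congruent to $i$ modulo $q$, counted from zero, divided by $qQ_i^0$. In the transition family,
$$\zeta_{ij}=\mathbf 1\{\ell_1-1\equiv i\}\bigl(\mathbf 1\{\ell_2-1\equiv2j\}-Q^0_{2j}\bigr)\big/Q_i^0 .$$

Split the coordinates into $\lceil p/t\rceil$ groups of size at most $t=\min(p,\lfloor b/(C_1q\log n)\rfloor)$. Each pass treats at most $k=\lceil\lceil p/t\rceil/P\rceil$ groups, each on its own batch of $F_1=\lfloor F_0/k\rfloor$ frames.

During a frame, accumulate the current group's coordinates of $\zeta$ separately for each packet position modulo $q$. When the trailer identifies the active class, add its sums to the running totals and discard the others. This uses $O(qt+p)$ registers. Rounding the terms to precision $n^{-2}$ has negligible effect and needs $O(\log n)$ bits per register. With suitable constants, $t\ge1$ and the scheme fits in $b$ bits.

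A frame has $q^6$ active packets on average. Its contribution to a coordinate has variance at most $Cq^6+Cq^{-10}q^{12}\le Cq^6$. Dividing the totals by $F_1q^6$ gives risk at most $Cpkq^2/n$. Since $k\le C(1+pq\log n/(Pb))$, inequality (4.2) follows. ∎

## V. IMPLEMENTATION CONSIDERATIONS

*1) Order $N$ Storage:* Consider a level estimator with at most $C_0N\log n$ bits. This includes the diagonal ELS schemes of [1], implemented with words of $O(\log n)$ bits. At every model satisfying (G), Theorem 1 shows that its loss is at least $n^{-2C_0N/D-o(1)}$, and this exponent is of order $1/N$. In the level family with $n=q^{14}$, Theorem 2 shows that its worst-case risk exceeds the unconstrained minimax risk by a factor of at least order $N/\log N$. No choice of gains, averaging or search direction avoids this. The statement concerns the size of the error, and does not contradict the convergence rates reported in [1].

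*2) Transition Probabilities:* In the transition family, a risk within a constant factor of the optimum requires $Pb\ge cN^3$. In the worst case, the cubic storage of [4], [5] can thus be reduced by at most the word length, whatever estimator is used.

*3) Scope:* The bounds concern stored bits and say nothing about arithmetic cost. The scheme of Theorem 1(b) uses tables designed for the given $\theta$. Whether a single scheme attains the same constants throughout an open set is not settled here. The scheme of Theorem 2 does work throughout $\Theta$. The exponent $14$ has not been optimized.

## VI. CONCLUSIONS

We have shown that the size of the derivative array in recursive HMM estimation reflects a statistical requirement. For a fixed model satisfying (G), each halving of a vanishing information loss asymptotically costs $(N^2+N-1)/2$ bits for the levels, and $N^3/2$ bits for the whole model. For two explicit families, memory of order $Np$ is needed even for constant efficiency, and memory trades against passes and risk in inverse proportion, up to a logarithm. Finite-precision schemes with order $N$ storage therefore cannot, in general, match the accuracy available with order $N^2$ storage.
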